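# The Number of Cases in Sum of Squares Formulas for Positive Definite $m\times2$ Biquadratic Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calderón showed in 1973 that every positive semi-definite $m\times 2$ biquadratic polynomial is a sum of squares. The Gram matrix bound of Cui, Qi and Xu gives $2m$ squares, and $m+1$ squares are known to suffice. We measure what the shorter decompositions cost in case distinctions, where a case is a set of polynomials on which the squared forms can be chosen as continuous functions of the coefficients. For $1\le j<m$, we prove that writing all positive definite $m\times2$ biquadratic polynomials with $m+j$ squares takes at least $1+\sum_{i=0}^{m-1}\lfloor i/j\rfloor$ cases, and that at most $20m^2/j$ cases suffice. Thus, for $j\le m/2$, the least number of cases has order $m^2/j$. The lower bound also holds for sufficiently accurate approximate decompositions. With three squares, positive definite $2\times2$ biquadratic polynomials need exactly two cases, while positive definite ternary quartics need at least four.

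## 1 Introduction

Hilbert's paper of 1888 [11] shows that a positive semi-definite (PSD) ternary quartic is a sum of squares (SOS) of three quadratic forms. The proof is topological and gives no formula for the three forms. There is a parallel theory for $m\times n$ biquadratic polynomials, which are quadratic forms in $\mathbf x\in\mathbb R^m$ and in $\mathbf y\in\mathbb R^n$ separately. In 1973, Calderón [3] proved that PSD implies SOS when $n=2$. In 1975, Choi [4] showed that this fails when $m=n=3$.

For $n=2$, Choi, Lam and Reznick [5] obtained decompositions with $2m$ squares. Blekherman, Plaumann, Sinn and Vinzant [2] proved the optimal statement: every PSD $m\times2$ biquadratic polynomial is a sum of $m+1$ squares of bilinear forms. Hanselka and Sinn [10] counted these decompositions for generic polynomials. For $m\times3$ SOS polynomials with $m\geq3$, Blekherman, Dunbar and Zhou [1] recently showed that the optimal number is $2m$.

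In 2025, Cui, Qi and Xu [6] deduced from Hilbert's theorem that three squares suffice when $m=n=2$, and bounded the SOS rank by $mn$ in general. They also constructed explicit $2\times2$ decompositions for three patterns of coefficients. These constructions divide into further subcases, and use up to five squares. This suggests a question which the SOS rank does not answer: how many cases must a construction distinguish if it is to use few squares?

Let $m\ge2$. We write an $m\times2$ biquadratic polynomial as
$$f(\mathbf x,\mathbf y)=\mathbf x^\top A_f(y_1,y_2)\mathbf x,$$
where $A_f$ is a symmetric matrix of binary quadratic forms. It is *positive definite* (PD) if $f>0$ whenever $\mathbf x\ne0$ and $\mathbf y\ne0$.

An *$r$-square formula* on a set $E$ of such polynomials is a continuous map $f\mapsto(q_1,\dots,q_r)$ from $E$ to $r$-tuples of real bilinear forms, with $f=q_1^2+\dots+q_r^2$. Let $\kappa(m,r)$ be the least $k$ such that the PD polynomials can be covered by $k$ sets, called *cases*, each of which has an $r$-square formula. The cases may be arbitrary sets.

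Our main result is that, for $1\le j<m$,
$$\frac{m(m-j)}{2j}<1+\sum_{i=0}^{m-1}\Big\lfloor\frac ij\Big\rfloor\le\kappa(m,m+j)\le\frac{20m^2}{j}.\tag{1}$$
In particular, for $n=2$, saving $s$ squares from the bound $mn$ of [6] requires at least $s+1$ cases. Reaching the optimal $m+1$ squares requires more than $\binom m2$ cases.

The closest earlier work is due to Delzell. Answering a question of Kreisel, he gave continuous weighted SOS representations of PSD quadratic forms over ordered fields, and showed that SOS representations of PSD quartics must be discontinuous at $(X^2+Y^2)^2$ [7]. He later gave a continuous solution of Hilbert's 17th problem [8]. These results concern the existence of a single continuous representation. We know of no earlier bounds that relate the number of cases to the number of squares.

Counting cases by cup products goes back to Schwarz [13]. Smale [14] and Vassiliev [16] applied this method to polynomial root finding. As in their work, the lower bound applies to the number of leaves of a computation tree with continuous operations. It is not a quadratic lower bound on running time.

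In Section 2, we prove the lower bound in (1). It already holds in every neighbourhood of $|\mathbf x|^2|\mathbf y|^2$, for polynomials without full-cross terms $x_ix_ky_1y_2$, $i\neq k$. In Section 3, we prove the upper bound. The cases there are semialgebraic, but the formulas are not given in closed form. Section 4 treats $2\times2$ biquadratic polynomials and ternary quartics. Section 5 lists open questions.

## 2 A Lower Bound on the Number of Cases

Let $F$ be the manifold of ordered $m$-tuples $(L_1,\dots,L_m)$ of mutually orthogonal lines in $\mathbb R^m$. Each $L_i$ is a line bundle on $F$. Let $a_i\in H^1(F;\mathbb Z/2)$ be its first Stiefel–Whitney class. Choosing the lines one after another presents $F$ as a tower of projective bundles, so the Leray–Hirsch theorem [12] gives the classical fact
$$a_1^{m-1}a_2^{m-2}\cdots a_{m-1}\ne0.\tag{2}$$

Fix distinct positive numbers $\lambda_1,\dots,\lambda_m$. To a point of $F$ we attach the symmetric matrix $K$ which acts as $\lambda_i$ on $L_i$, and the PD polynomial
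$$f_K(\mathbf x,\mathbf y)=y_1^2|\mathbf x|^2+y_2^2\,\mathbf x^\top K\mathbf x.\tag{3}$$
If the $\lambda_i$ are close to $1$, all these polynomials are close to $|\mathbf x|^2|\mathbf y|^2$.

An $r$-tuple of bilinear forms can be written as $y_1U\mathbf x+y_2V\mathbf x$, with $U,V\in\mathbb R^{r\times m}$. Put $\Omega=U^\top V$ and $C=V-U\Omega$, and define
$$\sigma_i:\mathbb R^m\oplus L_i\to\mathbb R^r,\qquad \sigma_i(\mathbf x,\mathbf e)=U\mathbf x+C(\mathbf e+\Omega\mathbf e).$$

**Lemma 2.1.** *If $f_K=|y_1U\mathbf x+y_2V\mathbf x|^2$, then $\sigma_i$ is injective for every $i$.*

*Proof.* Comparing coefficients gives $U^\top U=I$, $\Omega^\top=-\Omega$ and $V^\top V=K$. Hence
$$U^\top C=0,\qquad C^\top C=K+\Omega^2.$$
It is therefore enough to show that $C(\mathbf e+\Omega\mathbf e)\neq0$ for $0\ne\mathbf e\in L_i$. Since $\Omega$ and $\Omega^3$ are skew-symmetric,
$$\langle C\mathbf e,C\Omega\mathbf e\rangle=\lambda_i\mathbf e^\top\Omega\mathbf e+\mathbf e^\top\Omega^3\mathbf e=0.$$

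Suppose that $C(\mathbf e+\Omega\mathbf e)=0$. By this orthogonality, $C\mathbf e=0$ and $C\Omega\mathbf e=0$. The first equation gives $\Omega^2\mathbf e=-\lambda_i\mathbf e$, so $\Omega\mathbf e\ne0$. The second gives
$$K\Omega\mathbf e=-\Omega^3\mathbf e=\lambda_i\Omega\mathbf e.$$
But $\Omega\mathbf e$ is orthogonal to $\mathbf e$, and $\lambda_i$ is a simple eigenvalue. This is a contradiction. ∎

In particular, $f_K$ needs at least $m+1$ squares. The next lemma allows us to work with cases that are not open.

**Lemma 2.2.** *Let $X\subseteq F$ be any subset and let $j\geq1$. Suppose that over $X$ there is a continuous family of injective linear maps $\sigma:\mathbb R^m\oplus L_i\to\mathbb R^{m+j}$. Then $a_i^j$ restricts to zero on an open neighbourhood of $X$.*

*Proof.* Replacing $\sigma$ by $\sigma(\sigma^\top\sigma)^{-1/2}$, we may assume that it is isometric. Extend it by zero on $L_i^\perp$, so that $\sigma(p)$ is an $(m+j)\times2m$ matrix. Fix a metric on $F$. For $p\in X$, choose $\delta_p>0$ such that:

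- $\|\sigma(p')-\sigma(p)\|<\frac12$ for all $p'\in X$ within distance $2\delta_p$ of $p$;
- $|\sigma(p)v|\ge\frac12|v|$ for all $v$ in the fibre of $\mathbb R^m\oplus L_i$ over any point of $F$ within distance $\delta_p$ of $p$.

Let $O$ be the union of the open balls with centres $p$ and radii $\delta_p$. Take a locally finite partition of unity $\{\chi_p\}$ on $O$ subordinate to these balls, and put $\tau=\sum_p\chi_p\sigma(p)$.

At a given point of $O$, choose $p_0$ with the largest $\delta_{p_0}$ among the $p$ with $\chi_p>0$. All these $p$ lie within $2\delta_{p_0}$ of $p_0$. Hence $\|\tau-\sigma(p_0)\|<\frac12$, and $\tau$ is injective on the fibre.

The cokernel of $\tau$ is thus a bundle of rank $j-1$ on $O$. Its total Stiefel–Whitney class is $(1+a_i)^{-1}$. The term of degree $j$ is $a_i^j$, and it must vanish. ∎

**Theorem 2.3.** *Fix $m\ge2$, $j\ge1$ and the numbers $\lambda_i$. There is $\varepsilon>0$ with the following property. Suppose that $F=X_1\cup\dots\cup X_k$, and that on each $X_s$ there are continuously varying bilinear forms $q_1,\dots,q_{m+j}$ such that all coefficients of $f_K-\sum_tq_t^2$ have absolute value at most $\varepsilon$. Then*
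$$k\ge1+\sum_{i=0}^{m-1}\Big\lfloor\frac ij\Big\rfloor.$$
*In particular, $\kappa(m,m+j)$ satisfies this bound.*

*Proof.* For small $\varepsilon$, the conclusion of Lemma 2.1 holds for all such approximate decompositions. Otherwise, there would be a sequence of counterexamples with errors tending to zero. The matrices $U,V$ stay bounded, because the sum of the squares of their entries is the sum of the coefficients of the monomials $x_i^2y_l^2$ in $\sum_tq_t^2$. As $F$ is compact and non-injectivity is a closed condition, a limit would contradict Lemma 2.1.

Suppose that $k\le\sum_{i=1}^m\lfloor(m-i)/j\rfloor$. Assign an index $i(s)$ to each $s\leq k$, using each index $i$ at most $\lfloor(m-i)/j\rfloor$ times. By Lemma 2.2, the class $a_{i(s)}^j$ vanishes on an open set $O_s\supseteq X_s$, so it lifts to $H^j(F,O_s;\mathbb Z/2)$.

The $O_s$ cover $F$, so the relative cup product gives $\prod_sa_{i(s)}^j=0$. This product divides the nonzero monomial (2), a contradiction. ∎

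If $m=bj+\rho$ with $0\le\rho<j$, then
$$\sum_{i=0}^{m-1}\Big\lfloor\frac ij\Big\rfloor=\frac{m(m-j)+\rho(j-\rho)}{2j}.$$
This proves the first inequality in (1). The sum is also at least $m-j$, which leads to the following statement.

**Corollary 2.4.** *We have $\kappa(m,2m)=1$, and $\kappa(m,2m-s)\ge s+1$ for $1\le s<m$.*

*Proof.* Only the first claim remains. If $f$ is PD, then $f-\delta|\mathbf x|^2|\mathbf y|^2$ is PSD, hence SOS, for small $\delta>0$. So $f$ has a positive definite Gram matrix with respect to $\mathbf x\otimes\mathbf y$.

The map from Gram matrices to polynomials is linear and onto. Positive definite Gram matrices can therefore be chosen continuously near each PD polynomial, and then globally by a partition of unity. Their square roots give a $2m$-square formula. ∎

## 3 An Upper Bound on the Number of Cases

This section proves the second main result.

**Theorem 3.1.** *For $1\le j<m$, the PD $m\times2$ biquadratic polynomials can be divided into at most $20m^2/j$ semialgebraic sets, each of which has an $(m+j)$-square formula. For $j=1$, at most $m^2+m+1$ sets suffice.*

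The substitution $\mathbf x\mapsto A_f(1,0)^{-1/2}\mathbf x$ is continuous and semialgebraic in $f$. We may therefore restrict to the set $\mathcal P$ of PD polynomials with
$$A_f(t,1)=t^2I+2tS+K,$$
where $S$ and $K$ are real symmetric. This is an open semialgebraic subset of $\mathbb R^{m(m+1)}$.

We use three standard facts [18]. A semialgebraic surjection has a semialgebraic section. A semialgebraic map is continuous on each part of some finite semialgebraic partition. A semialgebraic set can be triangulated as a finite union of open simplices, compatibly with finitely many given semialgebraic subsets.

These facts settle $j=1$. By [2], there is a semialgebraic choice of $m+1$ squares on $\mathcal P$. Triangulate $\mathcal P$ so that this choice is continuous on each open simplex. Take as one case the union of all open simplices of a given dimension. Each simplex is relatively open in this union, so the choice is continuous there.

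From now on, let $j\ge2$, and put
$$r=m+j,\qquad g=\lfloor(j+1)/3\rfloor.$$
Then $j\ge3g-1\geq g+1$ and $g\ge j/4$. The aim is to put simplices of $g$ consecutive dimensions into one case.

### 3.1 Smooth Factorizations and Sums of Squares

Let $\Delta$ be the closed unit disc, and define
$$\widehat A_f(\zeta)=A_f\Big(\frac{\zeta+1}2,\frac{\zeta-1}{2\mathrm i}\Big).$$
Then $\widehat A_f(e^{2\mathrm i\theta})=e^{2\mathrm i\theta}A_f(\cos\theta,\sin\theta)$. For complex matrices, $\top$ denotes transposition without conjugation.

The next lemma turns a smooth complex factorization into a real polynomial one. The boundary value problem in its proof is of a classical type [17]. The use of a gauge transformation which is unitary on the boundary is familiar from loop group factorization and from [9].

**Lemma 3.2.** *Let $Y\subseteq\mathcal P$. Let $Q:Y\times\Delta\to\mathbb C^{r\times m}$ and $\alpha:Y\times\Delta\to\mathbb C^{r\times r}$ be continuous, with $Q$ continuously differentiable in $\zeta$. Suppose that*
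$$Q^\top Q=\widehat A_f,\qquad\alpha^\top=-\alpha,\qquad\bar\partial Q=\alpha Q,$$
*and that $e^{-\mathrm i\theta}Q(f,e^{2\mathrm i\theta})$ is real for all $f$ and $\theta$. Then $Y$ has an $r$-square formula.*

*Proof.* For $h\in C(\Delta)$, let
$$\mathcal Ch(\zeta)=\frac1\pi\int_\Delta\frac{h(w)}{\zeta-w}\,d^2w.$$
The Cauchy transform $\mathcal C$ is compact as a map into the continuous functions on the Riemann sphere. Moreover, $\mathcal Ch$ lies locally in $W^{1,p}$ for all finite $p$, vanishes at infinity, and satisfies $\bar\partial\mathcal Ch=h\mathbf 1_\Delta$ [17].

Let $\mathcal Th$ be the function $\mathcal Ch(\zeta)+\overline{\mathcal Ch(1/\bar\zeta)}$ minus its value at $1$. Then $\mathcal T$ is a compact real-linear operator on $C(\Delta)$. The function $\mathcal Th$ is real on the circle, vanishes at $1$, and satisfies $\bar\partial\mathcal Th=h$ in the open disc.

We solve the matrix equation
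$$G+\mathcal T(G\alpha)=I.\tag{4}$$
By the Fredholm alternative, it suffices to show that a row vector $s$ with $s+\mathcal T(s\alpha)=0$ is zero. Such an $s$ satisfies $\bar\partial s=-s\alpha$, so $ss^\top$ is holomorphic. This function is real on the circle and vanishes at $1$, so it is zero. As $s$ is real on the circle, $s$ vanishes there.

Extend $s$ and $\alpha$ by zero. The function $s+\mathcal C(s\alpha)$ is continuous, and holomorphic off the circle. Hence it is entire, and $\bar\partial s=-s\alpha$ holds on all of $\mathbb C$. On any sufficiently small disc, a Neumann series gives an invertible matrix solution of $\bar\partial G_0=-G_0\alpha$, and $sG_0^{-1}$ is holomorphic there. The identity theorem now gives $s=0$.

Thus (4) has a unique solution. It depends continuously on $f$ in the supremum norm, because the operator in (4) is continuous in $f$ in the operator norm. The matrix $GG^\top$ is holomorphic, real on the circle, and equal to $I$ at $1$. Hence $GG^\top=I$.

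It follows that $GQ$ is holomorphic, that $(GQ)^\top GQ=\widehat A_f$, and that $GQ=\zeta\,\overline{GQ}$ on the circle. Comparing Fourier coefficients gives $GQ=Q_0+\zeta\overline{Q_0}$ for a constant matrix $Q_0$. Therefore
$$e^{-\mathrm i\theta}(GQ)(e^{2\mathrm i\theta})=U\cos\theta+V\sin\theta,$$
where $U$ and $V$ are real and continuous in $f$. By homogeneity, $f=|y_1U\mathbf x+y_2V\mathbf x|^2$. ∎

### 3.2 The Division into Cases

The map $t(\zeta)=\mathrm i(\zeta+1)/(\zeta-1)$ sends the open disc onto the lower half-plane. On the open disc, $\widehat A_f(\zeta)$ is a nonzero scalar multiple of $A_f(t(\zeta),1)$. So $\det\widehat A_f$ has $m$ zeros in the open disc, counted with multiplicity, and none on the circle. We call them the *roots* of $f$, and write $\mu_z$ for the multiplicity of the root $z$.

Over the discrete valuation ring of holomorphic germs at $z$, a symmetric matrix whose determinant is not identically zero is congruent to
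$$\operatorname{diag}\big((\zeta-z)^{n_1},\dots,(\zeta-z)^{n_m}\big).$$
We call the $n_i$ its *exponents* at $z$. To compute them for $\widehat A_f$, define $T$ by
$$\mathcal L(t)=\begin{bmatrix}K-S^2&tI+S\\ tI+S&-I\end{bmatrix}=J(tI-T),\qquad J=\begin{bmatrix}0&I\\ I&0\end{bmatrix}.\tag{5}$$
Block elimination gives a unimodular polynomial congruence between $\mathcal L(t)$ and $A_f(t,1)\oplus(-I)$. Hence
$$d_b(z):=\dim\ker\big(T-t(z)I\big)^b=\sum_i\min(n_i,b).$$

Call a root $z$ *large* if $\mu_z>g$, and *small* otherwise. For a large root, let $H_z$ be the least even integer with $H_z\ge\mu_z/g$. Then $H_z\le2\mu_z/g$.

**Lemma 3.3.** *The set $\mathcal P$ can be divided into at most $(4m^2+m)/g+2m$ semialgebraic sets, such that every connected component $Y$ of one of them has the following properties.*

*(i) $Y$ deformation retracts onto a finite complex of dimension at most $g-1$.*

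*(ii) The distinct roots, ordered by real part and then by imaginary part, are continuous on $Y$. Their multiplicities, and the equalities among their real parts, are constant.*

*(iii) For every large root $z$, the numbers $d_1(z),\dots,d_{H_z}(z)$ are constant on $Y$.*

*Proof.* Put $\phi(z)=\sum_{b=1}^{H_z}d_b(z)$ for a large root and $\phi(z)=0$ for a small root. Then $\phi(z)\le2\mu_z^2/g$, and so
$$\Psi(f):=\sum_z\Big(\phi(z)+\frac{\mu_z^2}g\Big)\le\frac{3m^2}g.$$

We claim that $\Psi$ is upper semicontinuous. Under a small perturbation, let the root $z$ split into $z_1,\dots,z_s$, with multiplicities $\mu_1\ge\dots\ge\mu_s$. Kernel dimensions are upper semicontinuous and $\mu_1\le\mu_z$, so $\phi(z_1)\le\phi(z)$. Also,
$$\sum_{i\ge2}\phi(z_i)\le\frac{2\mu_1}{g}\sum_{i\ge2}\mu_i\le\frac1g\Big(\mu_z^2-\sum_i\mu_i^2\Big).$$
These two inequalities prove the claim.

Let $\ell_1=\lfloor\Psi\rfloor$. Let $\ell_2$ be $m$ minus the number of distinct roots, and let $\ell_3$ be $m$ minus the number of their distinct real parts. These functions are semialgebraic. Triangulate $\mathcal P$ compatibly with their level sets. Put $\ell_4(f)=\lfloor c/g\rfloor$, where $c$ is the codimension of the open simplex containing $f$.

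Our sets are the level sets of $\ell_1+\ell_2+\ell_3+\ell_4$. Their number is at most
$$1+\frac{3m^2}g+2(m-1)+\frac{m(m+1)}g.$$
Each $\ell_i$ is integer-valued and upper semicontinuous. So each is locally constant on a level set of the sum, and is constant on $Y$.

The constancy of $\ell_2$ and $\ell_3$ gives (ii). The constancy of $\ell_1$ then shows that $\sum_z\phi(z)$ is constant. Each $d_b(z)$ is upper semicontinuous on $Y$, so (iii) follows.

Finally, $Y$ is a union of open simplices of at most $g$ different dimensions. In the barycentric subdivision, shrink to zero the coordinates at the barycentres of simplices outside $Y$, and renormalize. This homotopy keeps every point in its original open simplex. It retracts $Y$ onto the complex of chains of simplices of $Y$, which has dimension at most $g-1$. This proves (i). ∎

### 3.3 Factorizations at the Roots

Fix a component $Y$ as in Lemma 3.3. Recall that $O(\rho,\mathbb C)$ deformation retracts onto $O(\rho)$, and that the Stiefel manifold of orthonormal $\rho$-frames in $\mathbb R^{\rho+c}$ is $(c-1)$-connected. By obstruction theory [12, 15], bundles on $Y$ have the following properties.

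- **(V1)** A complex vector bundle with a nondegenerate symmetric bilinear form is the complexification of a Euclidean bundle.
- **(V2)** A Euclidean bundle of rank at least $g$ has a trivial line summand.
- **(V3)** A Euclidean bundle of rank $\rho$ embeds isometrically in the trivial bundle of rank $\rho+g-1$.

We also use the following observation.

- **(V4)** Suppose that a complex bundle with a symmetric bilinear form is the orthogonal sum of a nondegenerate bundle and a bundle $N$ of rank $c$. Then it has an injective isometry into a nondegenerate bundle whose rank is larger by $c$.

To see (V4), let $\beta$ be the form on $N$. Map $N$ into the hyperbolic bundle $N\oplus N^*$ by $v\mapsto(v,\frac12\beta(v,\cdot))$.

Removing linear factors at a root is a standard device for matrix polynomials; see [10]. Here it has to be done continuously on $Y$.

**Lemma 3.4.** *There are complex $m\times m$ polynomial matrices $B$ and $\widetilde A=\widetilde A^\top$, with coefficients continuous on $Y$, such that*
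$$\widehat A_f=B^\top\widetilde AB$$
*and $\det B$ vanishes only at roots of $f$. They can be chosen so that, for each root $z$, there is a continuous matrix $Q_z:Y\to\mathbb C^{r\times m}$ of rank $m$ with $Q_z^\top Q_z=\widetilde A(z)$.*

*Proof.* Start with $\widetilde A=\widehat A_f$ and $B=I$. At a root $z$, let $N=\ker\widetilde A(z)$, and let $\beta$ be the restriction to $N$ of the derivative $\widetilde A'(z)$.

Suppose that $W\subseteq N$ is a continuously varying subspace of constant dimension on which $\beta$ vanishes. Let $\Pi$ be the Hermitian projection onto $W$, and put
$$B_1=I-\Pi+(\zeta-z)\Pi.$$
Since $\widetilde A(z)\Pi=0$ and $\Pi^\top\widetilde A'(z)\Pi=0$, the matrix $B_1^{-\top}\widetilde AB_1^{-1}$ is polynomial. To *reduce along $W$* means to replace $\widetilde A$ by this matrix and $B$ by $B_1B$. This does not change the exponents at the other roots.

*Large roots.* We treat the large roots in order. In a basis of germs which diagonalizes $\widetilde A$ at $z$, the space $N$ corresponds to the exponents $n_i\ge1$. The radical of $\beta$ corresponds to the exponents $n_i\ge2$. Reducing along the radical divides these last basis vectors by $\zeta-z$. It therefore subtracts $2$ from every exponent which is at least $2$.

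Do this $H_z/2-1$ times. After $h$ steps, in terms of the original exponents,
$$\dim\operatorname{rad}\beta=\#\{i:n_i\ge2h+2\},$$
$$\dim N=\dim\operatorname{rad}\beta+\#\{i:n_i\le2h+1,\ n_i\text{ odd}\}.$$
For $h\le H_z/2-1$, these numbers are constant on $Y$ by Lemma 3.3(iii). So both spaces form vector bundles, and every step is continuous. At the end, the radical has rank at most $\mu_z/H_z\le g$.

Apply (V1) and (V2) to a complement of the radical in $N$. This complement is the orthogonal sum of a bundle of rank at most $g$ and a bundle with an orthonormal frame $e_1,\dots,e_{2c}$. Reduce once more, along the span $W$ of the vectors $e_{2l-1}+\mathrm ie_{2l}$.

Decompose $\mathbb C^m$ into $W$, its Hermitian complement in $N$, and the Hermitian complement of $N$. The new value at $z$ has the form
$$\begin{bmatrix}*&D&*\\ D^\top&0&0\\ *&0&E\end{bmatrix}.$$
Here $E$ is invertible. The matrix $D$ has full row rank $c$, because $W$ is isotropic and meets the radical only in zero. Thus the kernel dimension drops by exactly $2c$. It is now constant on $Y$ and at most $2g$.

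Reductions at later roots preserve this dimension. By (V4), the final form $\widetilde A(z)$ has an injective isometry into a nondegenerate bundle of rank at most $m+2g$.

*Small roots.* Here $B(z)$ is invertible. By (5), the form $\widetilde A(z)\oplus(-I)$ is congruent to $\mathcal L(t(z))$, continuously on $Y$.

The generalized eigenspace of $T$ for $t(z)$ is a bundle of rank $\mu_z\le g$. Since $JT$ is symmetric, it is orthogonal, with respect to $\mathcal L(t(z))$, to the sum of the other generalized eigenspaces. On that sum, the form is nondegenerate.

By (V4), $\widetilde A(z)\oplus(-I)$ has an injective isometry into a nondegenerate bundle of rank $2m+\mu_z$. The summand $\widetilde A(z)$ maps into the orthogonal complement of the image of $-I$. This complement is a nondegenerate bundle of rank $m+\mu_z$.

For both kinds of roots, (V1) and (V3) now give $Q_z$, because $m+2g+(g-1)\le r$. ∎

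### 3.4 Proof of Theorem 3.1

We construct the matrices required by Lemma 3.2 on $Y$.

*A correction map.* Let $Q\in\mathbb C^{r\times m}$ have rank $m$, and let $A$ be complex symmetric. Put
$$Q^+=(Q^*Q)^{-1}Q^*,\qquad M=Q^+(Q^+)^\top,\qquad E=A-Q^\top Q.$$
When $\|ME\|<1$, define
$$X=\sum_{n\ge1}\binom{1/2}{n}E(ME)^{n-1},\qquad\mathcal R(Q,A)=Q+(Q^+)^\top X.$$
The matrix $X$ is symmetric and satisfies $2X+XMX=E$. Hence $\mathcal R^\top\mathcal R=A$. Also $Q^+\mathcal R=(I+ME)^{1/2}$, so $\mathcal R$ has rank $m$.

The map $\mathcal R$ is real analytic. Termwise substitution in the series gives
$$\mathcal R(QP,P^\top AP)=\mathcal R(Q,A)P\tag{6}$$
for every invertible $P$.

*A continuous factorization.* Choose a continuous function $\rho(f)>0$ so small that the closed discs of radius $\rho(f)$ about the roots are disjoint, lie in the open unit disc, and allow us to define
$$\widetilde Q(f,\zeta)=\mathcal R\big(Q_z(f),\widetilde A(\zeta)\big)\qquad\text{for }|\zeta-z|\le\rho(f).$$
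On the unit circle, we require
$$\widetilde Q^\top\widetilde Q=\widetilde A,\qquad e^{-\mathrm i\theta}(\widetilde QB)(e^{2\mathrm i\theta})\text{ is real}.\tag{7}$$
Since $f$ is PD, the solutions of (7) form a bundle over $Y\times S^1$ whose fibre is the Stiefel manifold of $m$-frames in $\mathbb R^r$. The fibre is $(j-1)$-connected. The base has the homotopy type of a complex of dimension at most $g\le j$. So there is a continuous section.

It remains to extend $\widetilde Q$ over the surface obtained by removing the small open discs from $\Delta$. Ordered tuples of roots with a fixed pattern of equal real parts form a convex set, and the admissible radii for each tuple form an interval. By Lemma 3.3(ii), these surfaces therefore form a trivial bundle $Y\times\Sigma$.

On this bundle $\widetilde A$ is invertible. The solutions of $\widetilde Q^\top\widetilde Q=\widetilde A$ form a fibre bundle with fibre $O(r,\mathbb C)/O(j,\mathbb C)$, which is again $(j-1)$-connected. The pair $(Y\times\Sigma,Y\times\partial\Sigma)$ has the homotopy type of a CW pair of dimension at most $g+1\le j$. Hence the section extends.

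We obtain a continuous $\widetilde Q$ of rank $m$ on $Y\times\Delta$, with $\widetilde Q^\top\widetilde Q=\widetilde A$ everywhere and with (7) on the circle.

*Smoothing.* By a partition of unity on $Y$, approximate $\widetilde Q$ by a matrix which is smooth in $\zeta$, with derivatives continuous on $Y\times\Delta$. The error can be kept below any prescribed positive continuous function of $f$.

The reality condition in (7) says that $\widetilde Q$ is fixed on the circle by the real-linear involution $Q\mapsto\zeta\,\overline{QB}\,B^{-1}$. We restore this condition by subtracting the small anti-invariant part of the boundary values, extended radially with a cutoff function.

Now apply $\mathcal R(\,\cdot\,,\widetilde A)$. This restores the factorization. By (6) with $P=e^{-\mathrm i\theta}B$, it preserves the reality condition. So we may assume that $\widetilde Q$ is smooth in $\zeta$, with jointly continuous derivatives.

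*Conclusion.* Put $Z=\bar\partial\widetilde Q$. Since $\widetilde A$ is holomorphic, $Z^\top\widetilde Q$ is skew-symmetric. Hence
$$\alpha=Z\widetilde Q^+-(Z\widetilde Q^+)^\top+(\widetilde Q^+)^\top Z^\top\widetilde Q\,\widetilde Q^+$$
is continuous and skew-symmetric, and $\alpha\widetilde Q=Z$. The matrices $Q=\widetilde QB$ and $\alpha$ satisfy the hypotheses of Lemma 3.2. Thus $Y$ has an $r$-square formula.

The components of a semialgebraic set are relatively open, so each set in Lemma 3.3 has such a formula. As $g\ge j/4$ and $j<m$, the number of these sets is at most
$$\frac{16m^2+4m}{j}+2m\le\frac{20m^2}{j}.$$
This proves Theorem 3.1. ∎

## 4 $2\times2$ Biquadratic Polynomials and Ternary Quartics

For $m=2$, the lower bound is attained by an explicit construction. It applies to all PD $2\times2$ polynomials. These include the PD polynomials with a full-cross term and two neighbouring half-cross terms, a pattern which the constructions of [6] leave aside.

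**Theorem 4.1.** *We have $\kappa(2,3)=2$.*

*Proof.* Theorem 2.3 gives $\kappa(2,3)\ge2$.

As in [6], the Gram matrices of $f$ with respect to $(x_1y_1,x_1y_2,x_2y_1,x_2y_2)$ form a line $M_f+\gamma P$. Here $M_f$ is linear in $f$, and $P$ is the antidiagonal matrix with entries $1,-1,-1,1$.

For PD $f$, the $\gamma$ with $M_f+\gamma P\succeq0$ form a nonempty compact interval. Its right endpoint $\gamma_+(f)$ is a root of the quartic $\det(M_f+\gamma P)$. The function $\gamma_+$ is concave on the open convex cone of PD polynomials, so it is continuous.

Divide $M_f+\gamma_+P$ into $2\times2$ blocks $M_{ik}$. The block $M_{11}$ is the matrix of $f((1,0),\mathbf y)$, so it is positive definite. The Schur complement
$$M_{22}-M_{21}M_{11}^{-1}M_{12}=\begin{bmatrix}a&b\\ b&c\end{bmatrix}$$
is PSD and singular. Therefore
$$f=\big|x_1M_{11}^{1/2}\mathbf y+x_2M_{11}^{-1/2}M_{12}\mathbf y\big|^2+x_2^2\big(\sqrt a\,y_1\pm\sqrt c\,y_2\big)^2.$$
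We take the sign $+$ in the case $b\ge0$, and the sign $-$ in the case $b<0$. ∎

**Example 4.2.** For $m=2$ and $(\lambda_1,\lambda_2)=(3,1)$, the family (3) is
$$(x_1y_1-x_2y_2)^2+(x_2y_1+x_1y_2)^2+2y_2^2\Big(x_1\cos\frac\varphi2+x_2\sin\frac\varphi2\Big)^2.$$
As $\varphi$ runs from $0$ to $2\pi$, the polynomial returns to itself, but the third bilinear form changes sign. By Theorem 2.3, no choice of three bilinear forms is continuous on the whole loop, although these polynomials have at most one cross term.

The three-square theorem of [6] is deduced from Hilbert's theorem. The next result shows that Hilbert's theorem itself needs more cases.

**Theorem 4.3.** *Suppose that the positive definite ternary quartics are covered by $k$ sets, on each of which they are sums of squares of three continuously varying quadratic forms. Then $k\ge4$.*

*Proof.* Take $m=3$ in the definition of $F$. Choose unit vectors $\mathbf e_i\in L_i$, and put $\xi_i=\mathbf e_i^\top\mathbf x$. The positive definite quartic
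$$h=\tfrac1{10}\sum_i\xi_i^4+\sum_{i<l}\xi_i^2\xi_l^2$$
depends only on the point of $F$. A decomposition into three squares has the form
$$h=\Big|\sum_i\mathbf u_i\xi_i^2+\sum_{i<l}\mathbf w_{il}\xi_i\xi_l\Big|^2,\qquad\mathbf u_i,\ \mathbf w_{il}=\mathbf w_{li}\in\mathbb R^3.$$
For $\{i,l,p\}=\{1,2,3\}$, comparing coefficients gives
$$|\mathbf u_i|^2=\tfrac1{10},\quad\mathbf u_i\cdot\mathbf w_{il}=0,\quad|\mathbf w_{il}|^2=1-2\mathbf u_i\cdot\mathbf u_l,\quad\mathbf w_{il}\cdot\mathbf w_{ip}=-\mathbf u_i\cdot\mathbf w_{lp}.$$
So $0.8\le|\mathbf w_{il}|^2\le1.2$ and $|\mathbf w_{il}\cdot\mathbf w_{ip}|\le\sqrt{0.12}<0.4$. The Gram matrix of $\mathbf w_{12},\mathbf w_{13},\mathbf w_{23}$ is strictly diagonally dominant, so these vectors form a basis of $\mathbb R^3$. The nonzero vector $\mathbf u_i$ is orthogonal to two of them. Hence $\mathbf u_i\cdot\mathbf w_{lp}\ne0$.

The tensor $(\mathbf u_i\cdot\mathbf w_{lp})\,\mathbf e_l\otimes\mathbf e_p$ does not depend on the signs of the unit vectors. It trivializes $L_l\otimes L_p\cong L_i$ over the part of $F$ belonging to any one case. By Lemma 2.2 with $j=1$, each $a_i$ vanishes near each such part. If $k\le3$, the relative cup product gives $a_1^2a_2=0$, contradicting (2). ∎

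## 5 Conclusions and Open Questions

For PD $m\times2$ biquadratic polynomials, the bound of $2m$ squares is the best that a single continuous formula can achieve. With $m+j$ squares, where $1\le j\le m/2$, the least number of cases lies between $m^2/(4j)$ and $20m^2/j$. For the optimal number of squares,
$$\binom m2+1\le\kappa(m,m+1)\le m^2+m+1.$$

Several questions remain open. Is $\kappa(m,m+1)=\binom m2+1$ for every $m$, as it is for $m=2$? When $s$ is small compared with $m$, our bounds for $\kappa(m,2m-s)$ are $s+1$ and $O(m)$. Which order is correct? The proof of Theorem 3.1 uses positive definiteness. Do $O(m^2/j)$ cases suffice on the whole PSD cone? Finally, we do not know the exact number of cases in Hilbert's theorem, or the corresponding relation between squares and cases for $m\times n$ SOS biquadratic polynomials with $m,n\ge3$.
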